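# The Price of Determinism in Non-Stationary Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether randomization is necessary in the non-stationary kernelized bandit (KB) problem, where the reward function drifts by a total of $V_T$ over $T$ steps. We show that it is, and we determine the cost of giving it up. For every inner-product kernel on random inputs in dimension $d\to\infty$, including the squared exponential and Matérn kernels, we find the exact limit of the minimax regret per step. A randomized learner can track the degree-$j$ part of the reward once $T/V_T$ exceeds $d^{j}$, whereas a deterministic learner needs $d^{3j/2}$. A learner that must announce its queries in batches interpolates between these thresholds, even under Gaussian noise. For fixed kernels with information gain of order $T^\alpha$, we determine the worst-case deterministic rate, which is polynomially worse than the randomized rate exactly when $\alpha>2/3$. The key tool is a dual certificate from compressed sensing, which lets one small change of the reward hide its maximizer from many queries.

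## 1 Introduction

In the kernelized bandit (KB) problem (Srinivas et al., 2010), a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from noisy evaluations. When the function is fixed, deterministic phased elimination (PE) is near-optimal for the standard kernels (Li and Scarlett, 2022).

When the function drifts, the known algorithms fall into two groups. Upper confidence bound (UCB) methods that forget old data are deterministic and have suboptimal guarantees (Zhou and Shroff, 2021; Deng et al., 2022). The methods with the best guarantees are randomized. Hong et al. (2023) sample queries from an optimized distribution. Iwazaki and Takeno (2024) attain the optimal rate for the squared exponential (SE) and Matérn kernels with R-PERP, a restarted PE that shuffles the queries of each batch.

The shuffle changes only the order of the queries, and it is open whether it is essential. There is reason to doubt it: with unrelated arms and a known budget, restarted UCB is both deterministic and near-optimal.

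**Table 1.** Minimax regret per step, with $v=V_T/T$. The first row gives exact limits, with $\tau$ defined in (2). The other rows hold up to logarithmic factors and are capped at one. The first row and the last column are new.

| Setting | Randomized | Deterministic |
|---|---|---|
| Inner-product kernel, random inputs, $T/V_T=d^\kappa$ | $\tau(\kappa)$ | $\tau(2\kappa/3)$ |
| Linear kernel, at least $d^{3/2}$ random inputs | $(dv)^{1/3}$ | $(dv)^{1/3}+d^{3/4}v^{1/2}$ |
| Worst kernel with $\gamma_T=\tilde O(T^\alpha)$ | $v^{\frac{1-\alpha}{3-\alpha}}$ | $v^{\frac{1-\alpha}{\max\{3-\alpha,\,1+2\alpha\}}}$ |
| SE, fixed $d$ | $v^{1/3}$ | $v^{1/3}$ |
| Matérn, fixed $d$ | $v^{\frac{\nu}{3\nu+d}}$ | $v^{\frac{\nu}{3\nu+d}}$ |

This paper settles the question. Table 1 summarizes our contributions.

- For every inner-product kernel on a large random input set in high dimension, we compute the limiting minimax regret, including its constant, for randomized and for deterministic learners. The limits differ for the ordinary SE and Matérn kernels.
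- We compute the same limit for randomized learners whose batches are visible to the environment. This shows how much advance notice of its queries a learner can afford to give.
- We determine, up to logarithmic factors, the deterministic minimax rate for linear bandits on random inputs and its worst case over kernels with a given information gain.
- We give a deterministic algorithm attaining these last two rates. It also matches R-PERP for the SE and Matérn kernels in fixed dimension, without assuming an oblivious environment.

**Limitations.** The lower bounds specific to deterministic learners use zero noise, which the usual sub-Gaussian assumption allows. A learner that is promised Gaussian noise could use it as a source of random bits; the result that holds under that promise is Theorem 1(c). The budget is known and is measured in the supremum norm. Theorem 1 excludes the exponents at which its limits can jump.

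### 1.1 Related Works

Variation budgets for bandits go back to Besbes et al. (2014), and time-varying KB to Bogunovic et al. (2016). Iwazaki and Takeno (2024) and Cai and Scarlett (2025) prove lower bounds in fixed dimension, which do not distinguish deterministic from randomized learners. Recent algorithms for adversarial KB are randomized (Iwazaki, 2026; Zhang et al., 2026). Mendelson and Tadmor (2025) construct bad instances for particular finite-armed policies. Our bounds cover all deterministic algorithms.

The closest phenomenon is the amplification of misspecification by nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020). Liu et al. (2024) also separate deterministic from randomized learners in corrupted linear bandits. In those models, the perturbed reward may leave the function class. Here every reward function stays in the RKHS ball, and the environment pays only for changing it.

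Our construction uses the dual certificates of Candès and Tao (2005). The restricted isometry property behind them is known for independent heavy-tailed columns (Adamczak et al., 2011; Guédon et al., 2017). We include a short proof based on the flat vectors of Bourgain et al. (2011). The degree-by-degree form of Theorem 1 parallels the behavior of kernel regression found by Ghorbani et al. (2021).

## 2 Preliminaries

**Problem Setting.** Let $k$ be a known kernel on $\mathcal X$ with $k(x,x)\le1$. At step $t$, the learner queries $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\epsilon_t$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f_t(x)-f_t(x_t)\Big).$$

**Assumption 1 (noise).** The $\epsilon_t$ are independent of each other and of the learner's random bits. They are $\rho$-sub-Gaussian for a known constant $\rho>0$.

**Assumption 2 (reward functions).** Every $f_t$ lies in the unit ball of the RKHS of $k$.

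**Assumption 3 (non-stationarity).** We have $\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V_T$, where the norm is over $\mathcal X$ and $V_T\in[4,T]$ is known. We write $v=V_T/T$.

**Minimax Regret.** An oblivious environment fixes all the $f_t$ in advance. Let $\mathcal R^{\rm ran}$ be the infimum over randomized algorithms of the supremum of $\mathbb E[R_T]$ over oblivious environments and noise laws satisfying Assumptions 1–3. Define $\mathcal R^{\rm det}$ in the same way for deterministic algorithms.

A third quantity, $\mathcal R^{\rm ann}_L$, describes *announced batches*. Every $L$ steps, a randomized learner commits to its next $L$ queries, in order. The environment may choose $f_t$ using the past and the current announcement, subject to Assumptions 2 and 3. Clearly $\mathcal R^{\rm ran}\le\min\{\mathcal R^{\rm det},\mathcal R^{\rm ann}_L\}$.

**Information Gain.** We set $\gamma_T=\sup\frac12\ln\det(I+\mathbf K)$, where $\mathbf K$ ranges over the kernel matrices of $T$ inputs. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors in $T$, $d$ and the number of inputs.

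**High-Dimensional Inputs.** The following assumption models a large library of candidates with binary descriptors.

**Assumption 4.** The set $\mathcal X$ consists of $K$ independent uniform points of $\{\pm d^{-1/2}\}^d$ and is known to both players. The kernel is $k(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$, where the $a_j\ge0$ sum to one and do not depend on $d$.

For the SE kernel with lengthscale $\ell$, the $a_j$ are the Poisson probabilities with mean $\ell^{-2}$. Matérn kernels are scale mixtures of SE kernels, so they are also covered, with all $a_j>0$.

Let $\chi_A(x)=\prod_{i\in A}\operatorname{sign}(x_i)$, and define the unit vectors $u_j(x)=\binom dj^{-1/2}(\chi_A(x))_{|A|=j}$. We have $\langle x,x'\rangle^l=\mathbb E[\chi_A(x)\chi_A(x')]$, where $A$ contains the indices occurring an odd number of times among $l$ uniform draws from $[d]$. The set $A$ is uniform given its size, and $\mathbb P(|A|=l)\to1$ as $d\to\infty$. Hence, for some $b_j\ge0$ depending on $d$,
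$$k(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad \phi(x)=\bigoplus_{j=0}^d\sqrt{b_j}\,u_j(x),\qquad \sum_j|b_j-a_j|\to0. \tag{1}$$
The unit ball consists of the functions $\langle\Theta,\phi(\cdot)\rangle$ with $\|\Theta\|\le1$. Finally, put
$$\tau(s)=\Big(\sum_{j>s}a_j\Big)^{1/2}. \tag{2}$$

## 3 Exact Minimax Regret in High Dimension

Our main result identifies all three minimax regrets.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $d\to\infty$ with $T/V_T=d^{\kappa+o(1)}$ and $K=d^{\omega+o(1)}$, where $\omega>\kappa>0$. Each limit below holds in probability over $\mathcal X$, provided the argument of $\tau$ is not an integer.*

*(a) $\mathcal R^{\rm ran}/T\to\tau(\kappa)$.*

*(b) $\mathcal R^{\rm det}/T\to\tau(2\kappa/3)$.*

*(c) If $L=\lceil d^\lambda\rceil$ with $0\le\lambda<\kappa$, then*
$$\mathcal R^{\rm ann}_L/T\to\tau\big(\min\{\kappa,\ \max\{2\kappa/3,\ 2(\kappa-\lambda)\}\}\big).$$

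*Parts (a) and (c) remain true if the noise is known to be $\mathcal N(0,\rho^2)$.*

For the linear kernel and $1<\kappa<3/2$, a randomized learner has regret $o(T)$, while every deterministic learner has worst-case regret at least $(1-o(1))T$. For the SE kernel with $\ell=1$ and $\kappa=2.5$, the two limits are about $0.28$ and $0.51$. As $\kappa$ grows, the deterministic SE limit is the randomized one raised to the power $2/3+o(1)$.

By part (c), announcing batches of length up to $\sqrt{T/V_T}$ costs nothing in the limit. From length $(T/V_T)^{2/3}$ onward, randomization no longer helps.

Appendix A contains the full proof.

**Proof Sketch.** A degree-$j$ peak at an input $z$ has size about $d^{-j/2}$ at the other inputs, and a learner locates $z$ from these small values. An environment that knows the upcoming queries can cancel the values there. Cancelling them one at a time costs a drift of $d^{-j/2}$ per step, which is too expensive. The next lemma cancels almost $d^j$ of them at once for the same total cost, while staying in the RKHS.

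**Lemma 2.** *Let $\mathcal X$ be as in Assumption 4, with $K\ge2$ and $1\le j\le d$. Set*
$$\mu_j=e\,(20\ln K)^{j/2}\binom dj^{-1/2},\qquad m_j=\big\lfloor(16\mu_j(1+\ln K))^{-2}\big\rfloor,$$
*and suppose $m_j\ge1$. With probability at least $1-K^{-2}$, both statements hold.*

1. *Any two of the $K$ inputs satisfy $|\langle u_j(x),u_j(x')\rangle|\le\mu_j$.*
2. *For every $S\subset\mathcal X$ with $|S|\le m_j$ and every $z\in\mathcal X\setminus S$, there is $\theta$ with $\|\theta\|\le1+1/\ln K$ such that $\langle\theta,u_j(\cdot)\rangle$ equals $1$ at $z$, vanishes on $S$, and has absolute value at most $4\mu_j$ on $\mathcal X\setminus\{z\}$.*

A drift rate of about $d^{-3j/2}$ therefore keeps the peak in place while every queried value is zero.

Conversely, a deterministic learner can cycle $d^{j/2}$ times through a design of about $d^j$ points. Each change of the reward interrupts at most one pass, so averaging over the passes offsets the $d^{j/2}$ amplification of errors.

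**Comparison with Stationary KB.** Without drift, a single pass suffices in the proof of the upper bound. A deterministic learner then attains $\tau(\kappa)$ at horizon $T=d^\kappa$. The gap in Theorem 1 is thus caused by the drift.

## 4 Lower Bounds for a Fixed Kernel

The same mechanism changes the regret rate when the kernel and the input set are held fixed.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(a) For every $\alpha\in(0,1)$, there is a continuous kernel on a compact subset of $\mathbb R$ with $\gamma_T=\tilde O(T^\alpha)$ such that, for all $T$ and $V_T$,*
$$\mathcal R^{\rm ran}=\tilde\Omega\big(Tv^{\frac{1-\alpha}{3-\alpha}}\big),\qquad \mathcal R^{\rm det}=\tilde\Omega\big(Tv^{\frac{1-\alpha}{\max\{3-\alpha,\,1+2\alpha\}}}\big).$$

*(b) Let $k$ be linear and $\mathcal X$ be as in Assumption 4, with $d^{3/2}\le K\le d^{O(1)}$ and $d$ large. With probability at least $1-K^{-2}$, for all $T$ and $V_T$,*
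$$\mathcal R^{\rm ran}=\tilde\Omega\big(T\min\{1,(dv)^{1/3}\}\big),\qquad \mathcal R^{\rm det}=\tilde\Omega\big(T\min\{1,(dv)^{1/3}+d^{3/4}v^{1/2}\}\big).$$

The proof is in Appendix B. The next section shows that all four bounds are tight.

**Proof Sketch.** For (a), we combine copies of Lemma 2 with growing dimensions and shrinking heights. For (b), we first give the learner one good input. If it often queries elsewhere, it pays for exploring. Otherwise there is a long period with few such queries, during which a better input can be hidden cheaply.

## 5 Phased Elimination with Cyclic Designs

We take $\mathcal X$ to be finite. An infinite set can be replaced by a $1/T$-net in the kernel metric, which adds at most one to the regret. The net has size polynomial in $T$ for the SE and Matérn kernels on $[0,1]^d$ with fixed $d$, and for the kernel of Theorem 3(a).

**Algorithm Construction.** A *$\Delta$-design* for $\mathcal A\subseteq\mathcal X$ is a list $z_1,\dots,z_m\in\mathcal A$ with weights $w(x)\in\mathbb R^m$ such that, for all $x\in\mathcal A$ and all $f$ in the unit ball,
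$$\|w(x)\|_2\le1,\qquad \Big|f(x)-\sum_iw_i(x)f(z_i)\Big|\le\Delta.$$
Its *Lebesgue constant* is $\Lambda=\max_x\|w(x)\|_1\le\sqrt m$. Appendix C.1 constructs such designs.

**Algorithm 1 (Restarting PE with cyclic designs).** The parameters are an interval length $H$ and a number of phases $J$. Put $\beta=\ln(4|\mathcal X|T^2)$. Every $H$ steps, discard all data and restart the following procedure with $\mathcal X_1=\mathcal X$.

1. For $j=1,\dots,J$, with $\Delta_j=2^{-j}$:
   - Compute a $\Delta_j$-design for $\mathcal X_j$ and set $r=\lceil\max\{\Lambda,\,2\rho^2\beta/\Delta_j^2\}\rceil$.
   - Make $r$ passes through $z_1,\dots,z_m$. Let $\bar y_i$ be the average observation for entry $i$.
   - Set $\hat f(x)=\sum_iw_i(x)\bar y_i$ and $\mathcal X_{j+1}=\{x\in\mathcal X_j:\hat f(x)\ge\max_{\mathcal X_j}\hat f-4\Delta_j\}$.
2. Query any point of $\mathcal X_{J+1}$ until the next restart.

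For comparison, the *shuffled variant* permutes every pass independently and uniformly, and drops $\Lambda$ from the definition of $r$.

### 5.1 Confidence Bounds with Repetition

As in Iwazaki and Takeno (2024), we estimate a time average of the reward functions. Repetition takes over the role of their permutation.

**Lemma 4.** *With probability at least $1-1/T$, every completed phase of either variant satisfies*
$$\max_{x\in\mathcal X_j}|\hat f(x)-f(x)|\le2\Delta_j+cW,\qquad c=2+\sqrt{2\beta}.$$
*Here $f$ is the first reward function of the current interval and $W$ is the total drift in that interval. Only the shuffled variant requires an oblivious environment.*

### 5.2 Regret Analysis

**Theorem 5.** *Under Assumptions 1–3, with the parameters given in Appendix C.3, Algorithm 1 has the following expected regret, even if the $f_t$ are chosen adaptively.*

*(a) If $\gamma_T=\tilde O(T^\alpha)$ with $\alpha\in[0,1)$, it is $\tilde O\big(Tv^{\frac{1-\alpha}{\max\{3-\alpha,\,1+2\alpha\}}}\big)$.*

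*(b) For the linear kernel in dimension $d$, it is $\tilde O\big((dV_T)^{1/3}T^{2/3}+d^{3/4}\sqrt{V_TT}\big)$.*

*(c) For the Matérn kernel on $[0,1]^d$, with $d$ and $\nu>0$ fixed, it is $\tilde O\big(Tv^{\frac{\nu}{3\nu+d}}\big)$.*

*Against oblivious environments, the shuffled variant attains $\tilde O\big(Tv^{\frac{1-\alpha}{3-\alpha}}\big)$ in (a) and $\tilde O\big((dV_T)^{1/3}T^{2/3}\big)$ in (b).*

The SE kernel in fixed dimension is the case $\alpha=0$. That case and part (c) match the lower bounds of Iwazaki and Takeno (2024). The shuffled variant recovers the rates given by their analysis of R-PERP, and is included to make the comparison self-contained.

**Proof Sketch.** By Lemma 4, a query in phase $j$ costs $\tilde O(\Delta_j+W)$. The phase has $\tilde O(m\Delta_j^{-2}+m\Lambda)$ steps. The second term is the price of determinism. It is at most $m^{3/2}$ in general, and it is negligible for Matérn kernels in fixed dimension, which have designs with $\Lambda=O(1)$.

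## 6 Conclusion

Randomization is necessary for optimal regret in non-stationary KB. It can be removed for the SE and Matérn kernels in fixed dimension, and from the general information-gain bound when $\gamma_T=\tilde O(T^{2/3})$. On random high-dimensional inputs, removing it raises the threshold for tracking degree $j$ from $d^j$ to $d^{3j/2}$.

Two questions remain open. One is the exact trade-off between regret and the number of random bits. The other is whether a similar gap exists when the drift is measured in the RKHS norm.

## A Proof of Section 3

### A.1 Proof of Lemma 2

Write $\mu=\mu_j$ and $m=m_j$. Let $U$ be the matrix whose columns $U_1,\dots,U_K$ are the degree-$j$ features of the inputs. For $I\subseteq[K]$, the symbol $U_I$ stands for a signed sum $\sum_{i\in I}\pm U_i$.

**Step 1: Few inner products are large.** A degree-$j$ polynomial $P$ of independent signs satisfies $\|P\|_r\le r^{j/2}\|P\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). Markov's inequality with $r=20\ln K$ then gives, for every fixed vector $y$,
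$$\mathbb P\big(|\langle y,U_l\rangle|>\mu\|y\|\big)\le K^{-20}.$$

Call $l\notin I$ *exceptional* for $U_I$ if $|\langle U_I,U_l\rangle|>\mu\|U_I\|$. Given the columns in $I$, these events are independent. Hence at least $|I|/4$ of them occur with probability at most $K^{-19|I|/4}$.

There are at most $K^{2n}$ signed sums with $|I|=n$, and $\sum_{n\ge1}K^{-11n/4}\le K^{-2}$. We may therefore assume that every nonempty signed sum has fewer than $|I|/4$ exceptional indices. The case $|I|=1$ is the first claim. In particular, the inputs are distinct.

**Step 2: Restricted isometry.** Let $\delta$ be the maximum of $|\langle U_I,U_{I'}\rangle|/\sqrt{|I||I'|}$ over all signs and all disjoint nonempty $I,I'$ of size at most $2m$.

If a vector $b$ is split as $b'+b''$ by assigning each coordinate to one part with a fair coin, then
$$\|Ub\|^2-\|b\|^2=4\,\mathbb E\langle Ub',Ub''\rangle. \tag{3}$$
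Thus $\|U_I\|^2\le(1+2\delta)|I|$ whenever $|I|\le2m$.

Take a maximizing pair with $|I|\le|I'|$, and separate the indices of $I'$ that are exceptional for $U_I$ from the rest. This gives
$$\delta\sqrt{|I||I'|}\le|I'|\,\mu\sqrt{(1+2\delta)|I|}+\delta\sqrt{|I|\cdot|I|/4}.$$
Hence $\delta^2\le8\mu^2m(1+2\delta)$. Since $\mu\sqrt m\le1/16$, this forces $\delta\le1/2$, and therefore $\delta\le4\mu\sqrt m$.

Now let $b$ have at most $2m$ nonzero entries, with sorted magnitudes $b^*_1\ge b^*_2\ge\cdots$. Then $b$ is a combination of sign vectors with support sizes $l$ and coefficients $b_l^*-b_{l+1}^*\ge0$. Moreover,
$$\sum_l(b^*_l-b^*_{l+1})\sqrt l\le\sum_l\frac{b^*_l}{\sqrt l}\le\|b\|\sqrt{1+\ln K}.$$
Applying this decomposition to $b'$ and $b''$ in (3) yields
$$\big|\|Ub\|^2-\|b\|^2\big|\le2\delta(1+\ln K)\|b\|^2\le\tfrac12\|b\|^2. \tag{4}$$

**Step 3: Interpolation.** Identify inputs with their indices, and fix $S$ and $z$. For any $b\in\mathbb R^K$, divide the coordinates outside $S$ into groups $G_1,G_2,\dots$ of size $m$, in decreasing order of magnitude. Then $\sum_{i\ge2}\|b_{G_i}\|\le\|b_{S^c}\|_1/\sqrt m$. Applying (4) to $b_{S\cup G_1}$ and to each later group gives
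$$\|b_S\|\le2\|Ub\|+2\|b_{S^c}\|_1/\sqrt m.$$

Let $y=(\langle U_z,U_s\rangle)_{s\in S}$, so that $\|y\|\le\mu\sqrt m$. It follows that
$$|\langle y,b_S\rangle|\le2\mu\sqrt m\,\|Ub\|+2\mu\|b_{S^c}\|_1.$$
The map $(Ub,b_{S^c})\mapsto\langle y,b_S\rangle$ is therefore a well-defined linear functional. By the Hahn–Banach theorem, there are $\vartheta$ and $\zeta$ such that, for all $b$,
$$\langle y,b_S\rangle=\langle\vartheta,Ub\rangle+\langle\zeta,b_{S^c}\rangle,\qquad \|\vartheta\|\le2\mu\sqrt m\le\frac1{8(1+\ln K)},\qquad \|\zeta\|_\infty\le2\mu.$$

Taking $b$ to be a coordinate vector shows that $\langle\vartheta,U_s\rangle=\langle U_z,U_s\rangle$ on $S$, and that $|\langle\vartheta,U_x\rangle|\le2\mu$ elsewhere. So $U_z-\vartheta$ is orthogonal to the columns in $S$, and its inner product with every column other than $U_z$ is at most $3\mu$ in absolute value. Dividing it by $\langle U_z-\vartheta,U_z\rangle\ge1-\|\vartheta\|\ge7/8$ gives $\theta$. ∎

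### A.2 From Spikes to Regret

Let $0<h,\mu\le1$. A kernel *has $(h,\mu,m,K)$-spikes* if there is a set $\mathcal Z\subseteq\mathcal X$ of size $K$ with the following property. For every $S\subseteq\mathcal X$ with $|S|\le m$ and every $z\in\mathcal Z\setminus S$, the unit ball contains a function $g_{z,S}$ with
$$g_{z,S}(z)=h,\qquad g_{z,S}=0\text{ on }S,\qquad |g_{z,S}(x)|\le\mu h\text{ for }x\ne z.$$
Changing $S$ costs a drift of at most $2\mu h$, and changing $z$ costs at most $2h$. By scaling, $h$ can always be decreased.

**Lemma 6.** *Suppose the kernel has $(h,\mu,m,K)$-spikes, and let $H$ be a positive integer.*

*(i) If $H<K$ and $2h(1/H+\mu/m)\le v$, then $\mathcal R^{\rm det}\ge hT$.*

*(ii) If $L$ divides $H$ and $h+hT(3/H+2\mu/m+2\mu/L)\le V_T$, then $\mathcal R^{\rm ann}_L\ge(1-H/K)hT$, under any fixed noise law.*

*(iii) If $2h/H\le v$, then under Gaussian noise*
$$\mathcal R^{\rm ran}\ge hT\Big(1-\mu-\frac1K-\frac h{2\rho}\sqrt{H(\mu^2+1/K)}\Big).$$

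*Proof.* Divide time into epochs of length $H$. In this and every later division, the last piece may be shorter.

(i) Let $x_1,\dots,x_T$ be the queries of a deterministic algorithm when all its observations are zero. For each epoch, choose $z\in\mathcal Z$ that is not queried in it. Divide the epoch into blocks of $m$ steps. On a block with query set $S$, put $f_t=g_{z,S}$.

This sequence is fixed in advance, and its drift is at most $2hT/H+2\mu hT/m$. With zero noise, the algorithm does observe only zeros, so it makes exactly these queries. It loses $h$ at every step.

(ii) Draw $z$ uniformly from $\mathcal Z$ for each epoch, and divide each announced batch into blocks of $m$ steps. On a block with query set $S$, use $g_{z,S}$. The exception is that once a block contains $z$, we use the zero function from that block to the end of the epoch.

Epoch changes cost at most $2hT/H$, switches to zero cost at most $h(T/H+1)$, and the other changes cost at most $2\mu h(T/m+T/L)$. Every observation is pure noise, so the queries are independent of $z$. The spike therefore survives its epoch with probability at least $1-H/K$, and the learner then loses $h$ at every step.

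(iii) In each epoch, use $g_{z,\emptyset}$ with an independent uniform $z$. Condition on the earlier epochs. Let $P_z$ be the law of the current epoch, and let $P_0$ be its law under the zero function.

The average over $z$ of $\mathrm{KL}(P_0\|P_z)$ is at most $Hh^2(\mu^2+1/K)/(2\rho^2)$. By Pinsker's and Jensen's inequalities,
$$\mathbb P(x_t=z)\le\frac1K+\frac h{2\rho}\sqrt{H(\mu^2+1/K)}.$$
The expected regret at step $t$ is at least $h(1-\mu-\mathbb P(x_t=z))$.

In (ii) and (iii), some fixed choice of the spike locations does at least as well as the random one. ∎

### A.3 Lower Bounds in Theorem 1

Let $s$ be the argument of $\tau$, and put $q=\lfloor s\rfloor$. We may assume $\tau(s)>0$. Fix $J$ with $\sum_{q<j\le J}a_j>0$, and let $\sigma^2=\sum_{q<j\le J}b_j$.

With probability tending to one, Lemma 2 holds for all $q<j\le J$. Given $z$ and $S$, let $\theta_j$ be the vectors it provides. Define $\Theta$ to have components
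$$\Theta_j=\frac{\sqrt{b_j}\,\theta_j}{\sigma(1+1/\ln K)}\qquad(q<j\le J),$$
and zero in the other degrees. Then $\|\Theta\|\le1$. The functions $\langle\Theta,\phi(\cdot)\rangle$ are spikes with
$$h=\frac{\sigma}{1+1/\ln K},\qquad \mu=d^{-(q+1)/2+o(1)},\qquad m=d^{q+1-o(1)}.$$

Take $H$ of order $d^{\kappa+\eta}$ for a small fixed $\eta>0$, and divisible by $L$ in part (c). Then $1/H=o(v)$ and $H=o(K)$. Recall that $q+1>s$.

- In (a), $q+1>\kappa$. Thus $H\mu^2\to0$ for small $\eta$, and Lemma 6(iii) applies.
- In (b), $3(q+1)/2>\kappa$. Thus $\mu/m=o(v)$, and Lemma 6(i) applies.
- In (c), if $q+1>\kappa$, we argue as in (a). Otherwise $q+1$ exceeds both $2\kappa/3$ and $2(\kappa-\lambda)$. Then $\mu/m+\mu/L=o(v)$, and Lemma 6(ii) applies.

In each case, the regret per step is at least $(1-o(1))h$. Using (1) and then letting $J\to\infty$ gives $\tau(s)$. ∎

### A.4 Upper Bounds in Theorem 1

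Part (a) follows from part (c) with $\lambda=0$. In part (b), put $L=1$. Since $q=\lfloor s\rfloor<s$, at least one of the following cases holds, and Case 1 always holds in part (b):

- **Case 1:** $3q/2<\kappa$.
- **Case 2:** $q<\kappa$ and $\lambda+q/2<\kappa$.

Fix a small $\eta>0$. We use Bernstein's inequality in the following form (Pinelis, 1994, Theorem 3.4). If Hilbert-space martingale differences $\xi_i$ have norm at most $a$, and their conditional second moments sum to at most $b$, then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2b+2at/3}\Big). \tag{5}$$

**Properties of the input set.** Split $\phi=\phi_\le+\phi_>$ into the degrees at most $q$ and the degrees above $q$. Split each function $f=\langle\Theta,\phi\rangle$ as $f_\le+f_>$ accordingly. Let
$$P(x,z)=\sum_{|A|\le q}\chi_A(x)\chi_A(z),\qquad D=P(x,x)=\Theta(d^q).$$
For uniform $z$, we have $|P(x,z)|\le D$, $\mathbb E P(x,z)^2=D$ and $\mathbb E[P(x,z)\phi(z)]=\phi_\le(x)$.

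Let $Z$ consist of the first $m=\lceil d^\eta D\rceil\le K$ inputs. With probability tending to one, uniformly over $x\in\mathcal X$,
$$\Big\|\frac1m\sum_{z\in Z}P(x,z)\phi(z)-\phi_\le(x)\Big\|=o(1),\qquad \frac1m\sum_{z\in Z}P(x,z)^2\le3D. \tag{6}$$
To see this, condition on $x$. If $x\in Z$, replace its own term by an independent copy, which changes the two averages by at most $2D/m$ and $D$. By (5) and Chernoff's bound, the two quantities are then at most $d^{-\eta/4}$ and $2D$, except with probability $\exp(-\Omega(d^{\eta/2}))$. A union bound gives (6).

Lemma 2(1), applied to finitely many degrees, together with (1) also gives
$$\max_{x\ne x'}|\langle\phi_>(x),\phi_>(x')\rangle|\to0 \tag{7}$$
in probability. From now on, fix input sets satisfying (6) and (7).

**The algorithm.** Restart every $H$ steps, where $H$ is a multiple of $L$ of order $d^{\kappa-\eta}$. Each interval has three stages. We pad each of the first two to the end of a batch.

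1. In Case 1, make $r=\lceil\sqrt D\rceil$ passes through $Z$, for a total of $N=rm$ queries. In Case 2, make $N=\lceil d^\eta(D+L\sqrt D)\rceil$ independent uniform queries from $Z$. Set $\hat f(x)=N^{-1}\sum_tP(x,x_t)y_t$.
2. Let $S$ contain the $M=\lceil d^\eta\rceil$ inputs with the largest $\hat f$. Query each of them $M$ times.
3. Query the member of $S$ with the best average in stage 2 until the interval ends.

The algorithm is deterministic in Case 1. For small $\eta$, the first two stages take $o(H)$ steps. Also $HV_T=o(T)$, so we may ignore the first interval.

Fix any later interval, and let $W=\sum\|f_t-f_{t-1}\|_\infty$, summed over its steps $t$. We claim that, with probability $1-o(1)$,
$$\|\hat f-\bar f_\le\|_\infty\le2W+o(1), \tag{8}$$
where $\bar f$ is an average of reward functions from the interval and the step preceding it. Such an average lies in the unit ball and is within $W$ of every $f_t$ in the interval.

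**Proof of (8) in Case 1.** Let $\bar f$ be the average of the first functions of the $r$ passes. If there were no noise and each pass kept its first function throughout, (6) would give $\hat f=\bar f_\le+o(1)$.

A pass with internal drift $W'$ changes the estimate by at most
$$N^{-1}W'\sum_{z\in Z}|P(x,z)|\le\sqrt{3D}\,W'/r\le2W'.$$
These drifts sum to at most $W$. The noise term is $\rho\sqrt{3D/N}$-sub-Gaussian, so it is $o(1)$ at all $K$ inputs with probability $1-o(1)$.

**Proof of (8) in Case 2.** Let $t^-$ be the last step before the batch containing $t$, and put $\bar f=N^{-1}\sum_tf_{t^-}$. Decompose
$$y_t=f_{t^-}(x_t)+(f_t-f_{t^-})(x_t)+\epsilon_t.$$
We bound the contributions of the three terms to $\hat f(x)$.

The function $f_{t^-}$ is fixed before $x_t$ is drawn. After centering, the variables $P(x,x_t)f_{t^-}(x_t)$ are therefore martingale differences, bounded by $2D$ and with conditional variance at most $3D$. By (5) and (6), their average is $\bar f_\le(x)+o(1)$.

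Within one batch, $\sum_t|P(x,x_t)|$ has independent terms bounded by $D$ and mean at most $L\sqrt{3D}=o(N)$. By Chernoff's bound, it is at most $N$. The second term thus contributes at most the drift during that batch, measured from $t^-$, and at most $W$ over all batches.

Chernoff's bound also gives $\sum_tP(x,x_t)^2\le6DN$. The stage 1 queries are independent of the noise, so the third term contributes $o(1)$.

Each of these bounds fails with probability $\exp(-d^{\Omega(1)})$. A union bound over inputs and batches proves (8).

**Regret of the interval.** Let $x^*$ maximize $\bar f$. By (1), $\bar f_>(x^*)\le\tau(s)+o(1)$. If $x^*\notin S$, then (8) shows that every $x\in S$ satisfies
$$\bar f_\le(x)\ge\bar f(x^*)-\tau(s)-4W-o(1).$$

By (7), $\|M^{-1}\sum_{x\in S}\phi_>(x)\|^2\le1/M+o(1)$. Hence the average of $\bar f_>$ over $S$ is $o(1)$. Whether or not $x^*\in S$, we conclude that
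$$\max_{x\in S}\bar f(x)\ge\bar f(x^*)-\tau(s)-4W-o(1).$$

With probability $1-o(1)$, stage 2 estimates $\bar f$ on $S$ to within $W+o(1)$. Every step of stage 3 then has regret at most $\tau(s)+8W+o(1)$. Any other step has regret at most 2. All these bounds are uniform over intervals and environments, so
$$\mathbb E[R_T]\le\tau(s)T+8HV_T+o(T)=(\tau(s)+o(1))T.\qquad∎$$

## B Proof of Section 4

### B.1 Proof of Theorem 3(a)

Put $p=2\alpha/(1-\alpha)$. For each sufficiently large $i$, let $d_i=2^i$ and $h_i=d_i^{-1/p}$. Choose a set $\mathcal X^{(i)}$ of $d_i^2$ points in dimension $d_i$ satisfying Lemma 2 with $j=1$.

On the disjoint union of these sets, define $k(x,x')=h_i^2\langle x,x'\rangle$ within $\mathcal X^{(i)}$, and $k=0$ between different sets. Label the points $1,1/2,1/3,\dots$ in order of $i$, and add the point $0$ with $k(0,\cdot)=0$. The domain is compact, and the kernel is continuous because $h_i\to0$. The point $0$ and the sets with $h_i>1/T$ form a $1/T$-net of polynomial size.

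The sets with $d_i\le T^\alpha$ have total dimension at most $2T^\alpha$, so they contribute $O(T^\alpha\ln T)$ to $\gamma_T$. By $\ln\det(I+\mathbf K)\le\operatorname{tr}\mathbf K$, the others contribute at most $T^{1-2\alpha/p}=T^\alpha$.

The $i$-th set provides spikes with
$$h=h_i/2,\qquad\mu=\tilde O(d_i^{-1/2}),\qquad m=\tilde\Omega(d_i),\qquad K=d_i^2.$$

With $H=K-1$, Lemma 6(i) applies once $\tilde O(h_i^{1+3p/2})\le v$. The smallest such $i$ gives $\mathcal R^{\rm det}=\tilde\Omega(Tv^{1/(1+3p/2)})$.

Next take
$$H=\Big\lfloor\frac{\rho^2}{4h^2(\mu^2+1/K)}\Big\rfloor. \tag{9}$$
For $i$ larger than a constant, Lemma 6(iii) gives $\mathcal R^{\rm ran}\ge hT/2$ once $\tilde O(h_i^{3+p})\le v$. The smallest such $i$ gives $\mathcal R^{\rm ran}=\tilde\Omega(Tv^{1/(3+p)})$.

The claims follow from $\mathcal R^{\rm det}\ge\mathcal R^{\rm ran}$ and
$$3+p=\frac{3-\alpha}{1-\alpha},\qquad 1+\frac{3p}2=\frac{1+2\alpha}{1-\alpha}. \tag{10}$$
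∎

### B.2 Proof of Theorem 3(b)

Lemma 2 gives spikes of every height $h\le1/2$, with $\mu=\tilde O(d^{-1/2})$ and $m=\tilde\Omega(d)$. With $H$ as in (9), Lemma 6(iii) applies when $\tilde O(h^3/d)\le v$. This proves the randomized bound.

For the additional deterministic term, take $h=1/2$. Fix an input $z_0$ and let $f=\frac13g_{z_0,\emptyset}$. Run the algorithm on the stationary function $f$ without noise. Call a query *exploratory* if it differs from $z_0$, and let $E$ be the number of exploratory queries. Since $\mu\le1/2$, the regret on this instance is at least $hE/6$.

Put
$$Q=\min\{K-2,\lfloor(m-1)/\mu\rfloor\}=\tilde\Omega(d^{3/2}),\qquad n=\lfloor V_T/4\rfloor Q.$$
The horizon can be divided into at most $E/n+1$ intervals, each with at most $n$ exploratory queries. The longest of them, $I$, has length at least $Tn/(E+n)$.

Divide $I$ into at most $\lfloor V_T/4\rfloor$ epochs, each with at most $Q$ exploratory queries. For each epoch, choose an input $z\ne z_0$ that is not queried in it. Divide the epoch into blocks of $m-1$ exploratory queries. On each block, use $f+\frac23g_{z,S}$, where $S$ consists of these queries and $z_0$. Outside $I$, use $f$.

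Within an epoch, the block changes cost at most $2\mu hQ/(m-1)\le2h$. Inserting and removing its spike cost at most $2h$ more. The total drift is therefore at most $V_T$, and all functions lie in the unit ball.

The observations are unchanged, so the queries are unchanged. At each step of $I$, the spike has reward at least $h/2$, while the learner earns at most $h/3$. One of the two instances thus has regret at least
$$\frac h6\max\Big\{E,\frac{Tn}{E+n}\Big\}\ge\frac h{12}\min\{T,\sqrt{Tn}\}=\tilde\Omega\big(T\min\{1,d^{3/4}v^{1/2}\}\big).\qquad∎$$

## C Proof of Section 5

### C.1 Construction of Designs

**General kernels.** We use maximum variance reduction (Vakili et al., 2021), with a small regularizer as in Iwazaki and Takeno (2025). For a list $z_1,\dots,z_m$, the posterior variance with regularizer $\Delta^2$ is
$$\sigma^2(x)=\min_w\Big\{\Big\|k(x,\cdot)-\sum_iw_ik(z_i,\cdot)\Big\|^2+\Delta^2\|w\|_2^2\Big\}.$$
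Start from the empty list, and append a maximizer of $\sigma^2$ over $\mathcal A$ until $\max_{\mathcal A}\sigma^2\le\Delta^2$. The minimizing weights then form a $\Delta$-design.

Each added point multiplies $\det(I+\Delta^{-2}\mathbf K)$ by $1+\sigma^2/\Delta^2>2$. When $\Delta^{-2}$ is an integer, this determinant equals $\det(I+\mathbf K')$, where $\mathbf K'$ lists each point $\Delta^{-2}$ times. Hence $m\le3\gamma_{m/\Delta^2}$.

If $\gamma_T=\tilde O(T^\alpha)$, this gives $m=\tilde O(\Delta^{-p})$ with $p=2\alpha/(1-\alpha)$. For the linear kernel, it gives $m=\tilde O(d)$.

**Matérn kernels in fixed dimension.** We use local polynomials, as in Liu et al. (2021). A function in the unit ball has the form $f(x)=\int e^{i\langle\xi,x\rangle}\psi(\xi)\,\pi(d\xi)$ with $\int|\psi|^2d\pi\le1$. The spectral measure $\pi$ has density $O((1+\|\xi\|)^{-2\nu-d})$.

On a cube of side $l$, discard the frequencies $\|\xi\|>1/l$. Replace the remaining exponentials by their Taylor polynomials of degree $\lfloor\nu\rfloor$. By Cauchy–Schwarz, the resulting polynomial approximates $f$ on the cube with squared error
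$$O\Big(\int\min\{1,(l\|\xi\|)^{2\lfloor\nu\rfloor+2}\}\,\pi(d\xi)\Big)=O(l^{2\nu}).$$

Let $n=O(1)$ be the dimension of this polynomial space, and partition $[0,1]^d$ into such cubes. In each cube, consider the monomial vectors of the points of $\mathcal A$, and choose among them a basis of their span with maximal volume (Awerbuch and Kleinberg, 2008). By Cramer's rule, these at most $n$ points reproduce the polynomials on that part of $\mathcal A$ with weights in $[-1,1]$. They therefore reproduce $f$ with error $O(l^\nu)$.

List each selected point $n$ times and divide its weight equally among the copies, so that $\|w\|_2\le1$. Taking $l$ to be a small multiple of $\Delta^{1/\nu}$ gives a $\Delta$-design with $m=O(\Delta^{-d/\nu})$ and $\Lambda\le n$.

### C.2 Proof of Lemma 4

Condition on the history before a phase, which fixes its design. The noise in $\hat f(x)$ is $\rho/\sqrt r$-sub-Gaussian. It is therefore at most $\Delta_j$ in absolute value, except with probability $2e^{-\beta}$.

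**Fixed order.** Let $\bar f$ be the average of the first functions of the $r$ passes. The drifts within the passes sum to at most $W$. Hence the noiseless part of $\bar y_i$ is within $W/r$ of $\bar f(z_i)$. Since $\bar f$ lies in the unit ball,
$$|\hat f(x)-\bar f(x)|\le2\Delta_j+\Lambda W/r\le2\Delta_j+W.$$
This argument holds pathwise, however the $f_t$ are chosen.

**Shuffled order.** Let $\bar f$ be the average of all the functions in the phase. The noiseless part of $\hat f(x)$ has expectation $\sum_iw_i(x)\bar f(z_i)$.

Within one pass, reveal the positions of the design points in decreasing order of $|w_i(x)|$. Two possible positions for the current point $i$ can be coupled by exchanging it with a point revealed later. The exchange changes the weighted sum for that pass by at most $2|w_i(x)|W$. By Hoeffding's lemma applied to the Doob martingale, the centered sum is $W$-sub-Gaussian. So is its average over the independent passes. Except with a further probability $2e^{-\beta}$,
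$$|\hat f(x)-\bar f(x)|\le2\Delta_j+\sqrt{2\beta}\,W.$$

In both cases $\|\bar f-f\|_\infty\le W$. A union bound over the inputs and the at most $T$ nonempty phases completes the proof. ∎

### C.3 Proof of Theorem 5

Work on the event of Lemma 4, whose complement adds at most 2 to the expected regret. Fix an interval, and let $F_j=\max_{\mathcal X_j}f$.

The maximizer of $\hat f$ always survives. If a maximizer of $f$ in $\mathcal X_j$ is eliminated, Lemma 4 shows that the maximizer of $\hat f$ has value at least $F_j-2cW$. Hence $F_{j+1}\ge F_j-2cW$. Lemma 4 also shows that every $x\in\mathcal X_{j+1}$ satisfies $f(x)\ge F_j-8\Delta_j-2cW$. Therefore
$$F_1-f(x)\le8\Delta_j+2cjW\qquad(x\in\mathcal X_{j+1}).$$

Replacing $f$ by $f_t$ adds at most $2W$, and a step of the first phase costs at most 2. If $N_j$ bounds the length of phase $j$, summing over all intervals gives
$$R_T\le(2cJ+2)HV_T+8T2^{-J}+16\lceil T/H\rceil\sum_{j\le J}\Delta_jN_j.$$

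Given a target $\varepsilon\in[v,1]$, round it up to the form $2^{-J}$ and set $H=\lceil\varepsilon/v\rceil$. Then $HV_T\le2\varepsilon T$ and $\lceil T/H\rceil\le2V_T/\varepsilon$. The regret is thus $\tilde O(\varepsilon T)$ whenever
$$\sum_{j\le J}\Delta_jN_j=\tilde O(\varepsilon^2/v). \tag{11}$$
We verify (11) using the designs of Appendix C.1.

(a) We have $N_j=\tilde O(\Delta_j^{-p'})$ with $p'=\max\{p+2,3p/2\}$. The sum in (11) is $\tilde O(\varepsilon^{1-p'})$, so $\varepsilon=v^{1/(1+p')}$ suffices. Now apply (10).

(b) We have $N_j=\tilde O(d\Delta_j^{-2}+d^{3/2})$. The sum is $\tilde O(d/\varepsilon+d^{3/2})$, so $\varepsilon=(dv)^{1/3}+d^{3/4}v^{1/2}$ suffices. If this exceeds one, the claim is trivial.

(c) We have $N_j=\tilde O(\Delta_j^{-2-d/\nu})$, so $\varepsilon=v^{\nu/(3\nu+d)}$ suffices.

In the shuffled variant, the term $m\Lambda$ is absent from the phase length. We may then take $p'=p+2$ in (a) and $\varepsilon=(dv)^{1/3}$ in (b). ∎
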